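\documentclass[]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\mathcal{D}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand*{\defeq}{\stackrel{\text{def}}{=}}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A short analysis of truncated decision diagrams for quadratic optimization with banded matrices and indicator variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit convex quadratic optimization with indicator variables and a banded matrix. G\'omez, Han and Lozano proved that decision diagrams that remember only the last $m$ indicators give a fully polynomial time approximation scheme when the bandwidth and the extreme eigenvalues are fixed. We give a short, self-contained proof of their theorem, for the same diagrams and with the same rate. The error of a whole path is written exactly as two sums of boundary terms, which are bounded using one Chebyshev polynomial and the Cauchy--Schwarz inequality. No estimate on the entries of an inverse matrix is needed. The proof also gives a relative error bound that does not depend on the dimension.
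\end{abstract}

\section{Introduction}

This paper concerns the mixed-integer quadratic optimization (MIQO) problem
\begin{subequations}\label{eq:miqo}
\begin{align}
h^*=\min_{\bm x\in\R^n,\;\bm z\in\{0,1\}^n}\;&\bm d^\top\bm x+\bm c^\top\bm z+\frac12\bm x^\top\bm Q\bm x\\
\text{s.t.}\;&x_i(1-z_i)=0,\qquad i=1,\dots,n,
\end{align}
\end{subequations}
where $\bm Q$ is symmetric positive definite and has bandwidth $k$, meaning that $Q_{ij}=0$ whenever $|i-j|>k$. We write $\gamma_{\min}$ and $\gamma_{\max}$ for the extreme eigenvalues of $\bm Q$, and set
$$\kappa\defeq\frac{\gamma_{\max}}{\gamma_{\min}},\qquad \gamma\defeq\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
We assume $k\geq1$ and $\kappa>1$, since otherwise $\bm Q$ is diagonal and the problem separates.

\citet{gomez2024} approximate \eqref{eq:miqo} by a shortest path problem in an \emph{$m$-truncated decision diagram}, a graph with at most $n2^{m+1}$ arcs that is built from $\bm Q$ alone. Their main result (Theorem~1, both there and here) states that the error is at most a constant times $n\|\bm d\|_\infty^2\gamma^{m/k}$. Our goal is a simpler proof of this result.

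\subsection{Banded problems}

Banded matrices model temporal dependence. In monitoring applications, \eqref{eq:miqo} is solved repeatedly with the same $\bm Q$ and new data $\bm d$, which makes a reusable diagram valuable. Exact polynomial time algorithms exist when $\bm Q$ is tridiagonal \citep{liu2023}, and for wider bands under conditioning and margin assumptions \citep{bhathena2026}. \citet{fattahi2026} give formulations of polynomial size that are exact with high probability for random data. \citet{bienstock2024} obtain a different approximation scheme by discretization, which does not address the accuracy of truncated diagrams.

The closest later work is that of \citet{choi2026}. They recast the diagrams in terms of the Gram--Schmidt process, extend them to general quadratics, and obtain approximate diagrams of linear size for structured sparse matrices by merging nearly identical states. We adopt their Gram--Schmidt viewpoint. The comparison below is with the proof of \citet{gomez2024}; we have not examined the proofs in the online companion of \citet{choi2026}.

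\subsection{Overview of the proposed proof}

The original proof compares the truncated diagram with the exact one, arc by arc. It starts from the theorem of \citet{demko1984} on the decay of inverses of banded matrices. Blockwise inversion then gives entrywise bounds on differences of inverses, and these bounds are carried to the states, to the normalized transition vectors, to the arc lengths and finally to the path lengths.

We bypass this chain with two observations. First, in the inner product defined by $\bm Q$, a transition vector is almost orthogonal to every vector supported far from its layer (Lemma~\ref{lem:far}). Second, the quadratic part of the length of a path is a sum over windows of $m+1$ consecutive indices, minus a sum over windows of $m$ consecutive indices. Each window contributes an interior term and two boundary terms. The interior terms add up \emph{exactly} to the true value, and the boundary terms pair up into the inner products covered by the first observation (Proposition~\ref{prop:main}).

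Several ingredients are classical. Lemma~\ref{lem:far} combines the idea behind \citet{demko1984}, that a low-degree polynomial in a banded matrix is banded, with the polynomial used to analyze conjugate gradients \citep{saad2003}. The truncated transition vectors form a factorized sparse approximate inverse \citep{kolotilina1993,vecchia1988}. The signed sum of inverses over windows is the local inverse formula from the theory of band extensions \citep{dym1981,strang2016}. Our contribution is the error identity \eqref{eq:error} and its use to bound a whole path at once. None of the cited results is assumed in the proofs.

\subsection{Outline and notation}

In \S\ref{sec:background} we define the diagrams, and in \S\ref{sec:fptas} we prove the approximation theorem. For completeness, \S\ref{sec:hull} gives a direct proof of the other theorem of \citet{gomez2024}, which describes a convex hull.

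\subsubsection*{Notation}
Vectors and matrices are in \textbf{bold}. For $a,b\in\Z$, let $[a,b]\defeq\{i\in\Z:a\leq i\leq b\}$ and $[n]\defeq[1,n]$. The $\ell$-th standard basis vector is $\bm e_\ell$, and $\bm Q_\ell\defeq\bm Q\bm e_\ell$. For $J\subseteq[n]$, the subspace of vectors in $\R^n$ that vanish outside $J$ is denoted by $\R^J$. For $\bm y\in\R^n$, the vector $\bm y_{[a,b]}\in\R^n$ agrees with $\bm y$ on $[a,b]\cap[n]$ and is zero elsewhere. Orthogonality always refers to the inner product
$$\ip{\bm v}{\bm w}\defeq\bm v^\top\bm Q\bm w,\qquad\text{with norm }\|\bm v\|_Q\defeq\sqrt{\ip{\bm v}{\bm v}}.$$

\section{Background on decision diagrams for MIQO}\label{sec:background}

In this section we recall the construction of \citet{gomez2024} and verify the basic properties that we need.

\subsection{Transition vectors}

For $J\subseteq[n]$, let $\bm W^J\in\R^{n\times n}$ be the inverse of the principal submatrix of $\bm Q$ indexed by $J$, padded with zeros. Thus, for every $\bm f\in\R^n$,
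\begin{equation}\label{eq:normal}
\bm W^J\bm f\in\R^J\qquad\text{and}\qquad\ip{\bm v}{\bm W^J\bm f}=\bm f^\top\bm v\quad\text{for all }\bm v\in\R^J.
\end{equation}
If $\bm z$ has support $S$, then the best $\bm x$ in \eqref{eq:miqo} is $-\bm W^S\bm d$. Hence
\begin{equation}\label{eq:F}
h^*=\min_{S\subseteq[n]}\Big\{\sum_{i\in S}c_i-\frac12F(S)\Big\},\qquad\text{where }F(S)\defeq\bm d^\top\bm W^S\bm d.
\end{equation}
For $\ell\in[n]\setminus J$, define the \emph{transition vector}
\begin{equation}\label{eq:u}
\bm u(J,\ell)\defeq\frac{\bm e_\ell-\bm W^J\bm Q_\ell}{\sqrt{Q_{\ell\ell}-\bm Q_\ell^\top\bm W^J\bm Q_\ell}}.
\end{equation}
Lemma~\ref{lem:step} says that this is one step of the Gram--Schmidt process. The index $\ell$ may lie on either side of $J$.

\begin{lemma}\label{lem:step}
The vector $\bm u=\bm u(J,\ell)$ lies in $\R^{J\cup\{\ell\}}$, is orthogonal to $\R^J$, and has $\|\bm u\|_Q=1$. Moreover, $\bm W^{J\cup\{\ell\}}=\bm W^J+\bm u\bm u^\top$.
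\end{lemma}
\begin{proof}
By \eqref{eq:normal}, $\bm W^J\bm Q$ is the orthogonal projector onto $\R^J$. The numerator in \eqref{eq:u} is therefore the component of $\bm e_\ell$ orthogonal to $\R^J$. It is nonzero, and the denominator is its norm. Adjoining $\bm u$ to $\R^J$ gives $\R^{J\cup\{\ell\}}$ and adds $\bm u\bm u^\top\bm Q$ to the projector, which proves the last claim.
\end{proof}

\subsection{Truncated decision diagrams}

The complete diagram decides $z_1,\dots,z_n$ in order. It starts from the zero matrix and adds $\bm u\bm u^\top$ whenever an indicator is set to one, so by Lemma~\ref{lem:step} a partial solution with support $J$ reaches the state $\bm W^J$. Truncation merges the partial solutions that share their last $m$ assignments, and represents them by the one whose earlier assignments are all zero. This gives the following graph.

\begin{definition}[$m$-truncated decision diagram]
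For an integer $m\geq0$, layer $\ell\in[n+1]$ of the diagram $\dd_m$ has one node, with state $\bm W^J$, for each $J\subseteq[n]\cap[\ell-m,\ell-1]$. If $\ell\leq n$, two arcs lead from this node to the next layer. The arc for $z_\ell=0$ ends at $J\setminus\{\ell-m\}$ and has length $0$. The arc for $z_\ell=1$ ends at $(J\cup\{\ell\})\setminus\{\ell-m\}$ and has length $c_\ell-\frac12\left(\bm d^\top\bm u(J,\ell)\right)^2$.
\end{definition}

Paths from the root to the last layer correspond to supports $S\subseteq[n]$. The shortest one thus has length
\begin{equation}\label{eq:Fm}
h_m^*=\min_{S\subseteq[n]}\Big\{\sum_{i\in S}c_i-\frac12F_m(S)\Big\},\qquad\text{where }F_m(S)\defeq\sum_{\ell\in S}\Big(\bm d^\top\bm u\big(S\cap[\ell-m,\ell-1],\ell\big)\Big)^2.
\end{equation}

\section{A fully polynomial time approximation scheme}\label{sec:fptas}

We now state the main result. Its second assertion is Theorem~1 of \citet{gomez2024}.

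\begin{theorem}\label{theo:fptas}
Let $C\defeq10k\kappa/(\gamma\,\gamma_{\min})$, a constant determined by $k$, $\gamma_{\min}$ and $\gamma_{\max}$. For every integer $m\geq0$,
$$|h_m^*-h^*|\leq C\|\bm d\|_2^2\,\gamma^{m/k}.$$
In particular, given $\varepsilon>0$, we have $|h_m^*-h^*|\leq\varepsilon$ for
$$m=\left\lceil\frac{k}{|\log\gamma|}\log\left(\frac{C\|\bm d\|_\infty^2n}{\varepsilon}\right)\right\rceil,$$
where $m$ is read as $0$ if $C\|\bm d\|_\infty^2n\leq\varepsilon$.
\end{theorem}

For this $m$, the diagram has at most $n2^{m+1}\leq4n\max\{1,C\|\bm d\|_\infty^2n/\varepsilon\}^{k\log 2/|\log\gamma|}$ arcs, and each arc length comes from a linear system of order at most $m$. For fixed $k$, $\gamma_{\min}$ and $\gamma_{\max}$, the running time is therefore polynomial in $n$ and $\|\bm d\|_\infty^2/\varepsilon$.

\subsection{Effects of distant variables}

The following lemma is the source of the rate $\gamma^{m/k}$.

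\begin{lemma}\label{lem:far}
If $\bm u=\bm u(J,\ell)$ and $\bm w\in\R^n$ vanishes on $[\ell-m,\ell+m]$, then $|\ip{\bm w}{\bm u}|\leq2\gamma^{\lfloor m/k\rfloor}\|\bm w\|_Q$.
\end{lemma}
\begin{proof}
Let $s=\lfloor m/k\rfloor$, let $T_s$ be the Chebyshev polynomial of degree $s$, and set
$$\phi(t)=T_s\left(\frac{\gamma_{\max}+\gamma_{\min}-2t}{\gamma_{\max}-\gamma_{\min}}\right)\Big/\,T_s\left(\frac{\kappa+1}{\kappa-1}\right).$$
Then $\phi(0)=1$. The denominator equals $T_s\big((\gamma+\gamma^{-1})/2\big)=(\gamma^s+\gamma^{-s})/2$, and $|T_s|\leq1$ between $-1$ and $1$. Hence $|\phi(t)|\leq2\gamma^s$ for $\gamma_{\min}\leq t\leq\gamma_{\max}$.

Let $\bm B$ be $\bm Q$ with the rows and columns outside $J\cup\{\ell\}$ set to zero. By Lemma~\ref{lem:step}, $\bm B\bm u$ is a multiple of $\bm e_\ell$. As $\bm B$ and $\bm Q$ have bandwidth $k$, the vector $\bm Q\bm B^j\bm u$ vanishes outside $[\ell-jk,\ell+jk]$ for $j\geq1$. Thus $\ip{\bm w}{\bm B^j\bm u}=0$ for $1\leq j\leq s$, and
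$$|\ip{\bm w}{\bm u}|=|\ip{\bm w}{\phi(\bm B)\bm u}|\leq\|\bm w\|_Q\,\|\phi(\bm B)\bm u\|_Q.$$
Finally, $\phi(\bm B)\bm u\in\R^{J\cup\{\ell\}}$ and the nonzero eigenvalues of $\bm B$ lie between $\gamma_{\min}$ and $\gamma_{\max}$, so
\[\|\phi(\bm B)\bm u\|_Q^2=\bm u^\top\bm B\,\phi(\bm B)^2\bm u\leq4\gamma^{2s}\,\bm u^\top\bm B\bm u=4\gamma^{2s}.\qedhere\]
\end{proof}

\subsection{Summing over windows}

We next bound the error of an entire path.

\begin{proposition}\label{prop:main}
Let $S\subseteq[n]$, $F=F(S)$, $F_m=F_m(S)$ and $\delta\defeq4\sqrt{k\kappa}\,\gamma^{\lfloor m/k\rfloor}$. Then $|F_m-F|\leq\delta\sqrt{FF_m}$.
\end{proposition}
\begin{proof}
Let $\bm y=\bm W^S\bm d$, so that $F=\bm d^\top\bm y=\|\bm y\|_Q^2$. For $a,b\in\Z$ with $b\geq a-1$, define
$$\bm x^{a,b}=\bm W^{S\cap[a,b]}\bm d,\qquad\bm p^a=\bm x^{a,a+m}-\bm x^{a,a+m-1},\qquad\bm q^a=\bm x^{a,a+m}-\bm x^{a+1,a+m}.$$
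Sums over $a$ range over all of $\Z$ and have finitely many nonzero terms.

By Lemma~\ref{lem:step}, each of $\bm p^a$ and $\bm q^a$ is either zero or of the form $(\bm d^\top\bm u)\bm u$ with $\bm u=\bm u(J,\ell)$. Here $\ell=a+m$ for $\bm p^a$ and $\ell=a$ for $\bm q^a$, and the transition vectors arising from the $\bm p^a$ are those in \eqref{eq:Fm}. Shifting the index shows that $\sum_a\bm p^a=\sum_a\bm q^a$. Therefore
\begin{equation}\label{eq:energy}
F_m=\sum_a\|\bm p^a\|_Q^2=\sum_a\bm d^\top\bm p^a=\sum_a\bm d^\top\bm q^a=\sum_a\|\bm q^a\|_Q^2.
\end{equation}

\noindent\textbf{An identity for the error.} Property \eqref{eq:normal} gives $\bm d^\top\bm x^{a,b}=\ip{\bm y}{\bm x^{a,b}}$ and $\ip{\bm y_{[a,b]}}{\bm x^{a,b}}=\bm d^\top\bm y_{[a,b]}$. Since $\bm Q\bm x^{a,b}$ vanishes outside $[a-k,b+k]$, it follows that
\begin{equation}\label{eq:window}
\bm d^\top\bm x^{a,b}=\bm d^\top\bm y_{[a,b]}+\ip{\bm y_{[a-k,a-1]}}{\bm x^{a,b}}+\ip{\bm y_{[b+1,b+k]}}{\bm x^{a,b}}.
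\end{equation}
Add \eqref{eq:window} over all long windows ($b=a+m$) and subtract it over all short windows ($b=a+m-1$). By \eqref{eq:energy}, the left side gives $F_m$. Every index lies in $m+1$ long windows and $m$ short ones, so the first term on the right gives $\bm d^\top\bm y=F$. In the second term, pair the long and short windows with the same left end. In the third, pair those with the same right end. The result is
\begin{equation}\label{eq:error}
F_m-F=\sum_a\ip{\bm y_{[a-k,a-1]}}{\bm p^a}+\sum_a\ip{\bm y_{[a+m+1,a+m+k]}}{\bm q^a}.
\end{equation}

\noindent\textbf{Bounding the two sums.} In each term of \eqref{eq:error}, the block of $\bm y$ is at distance more than $m$ from the corresponding index $\ell$, so Lemma~\ref{lem:far} applies. Every index lies in $k$ blocks, so
$$\sum_a\|\bm y_{[a-k,a-1]}\|_Q^2\leq k\gamma_{\max}\|\bm y\|_2^2\leq k\kappa F.$$
By the Cauchy--Schwarz inequality and \eqref{eq:energy}, the first sum in \eqref{eq:error} has absolute value at most
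$$2\gamma^{\lfloor m/k\rfloor}\sum_a\|\bm y_{[a-k,a-1]}\|_Q\,\|\bm p^a\|_Q\leq2\gamma^{\lfloor m/k\rfloor}\sqrt{k\kappa F}\sqrt{F_m}=\frac\delta2\sqrt{FF_m}.$$
The second sum uses the same family of blocks with $\bm q^a$ in place of $\bm p^a$, and obeys the same bound.
\end{proof}

\begin{example}
To illustrate \eqref{eq:error}, let $n=3$, $k=m=1$, $S=[3]$ and $\bm d=(1,1,1)^\top$, and let $\bm Q$ have $2$ on the diagonal and $-1$ next to it. Then $\bm y=(\frac32,2,\frac32)^\top$, $F=5$ and $F_1=\frac12+\frac32+\frac32=\frac72$. The only nonzero terms in \eqref{eq:error} come from $\bm p^2=(0,\frac12,1)^\top$ and $\bm q^1=(1,\frac12,0)^\top$. Each equals $-\frac34$, and their sum is $F_1-F$. \hfill$\blacksquare$
\end{example}

It remains to remove $F_m$ from the right side of the bound.

\begin{proof}[Proof of Theorem~\ref{theo:fptas}]
Fix $S$. If $F_m>F$, then $F_m\leq F+\delta\sqrt{FF_m}\leq(1+\delta)\sqrt{FF_m}$ by Proposition~\ref{prop:main}. Hence $\sqrt{F_m}\leq(1+\delta)\sqrt F$, which also holds if $F_m\leq F$. Substitute this into Proposition~\ref{prop:main}, and use $1+\delta\leq5\sqrt{k\kappa}$ and $F\leq\|\bm d\|_2^2/\gamma_{\min}$, to get
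$$\frac12|F_m-F|\leq\frac12\delta(1+\delta)F\leq10k\kappa\,\gamma^{\lfloor m/k\rfloor}F\leq C\|\bm d\|_2^2\,\gamma^{m/k}.$$
Since this holds for every $S$, the minima in \eqref{eq:F} and \eqref{eq:Fm} differ by at most the same amount. The second assertion follows from $\|\bm d\|_2^2\leq n\|\bm d\|_\infty^2$.
\end{proof}

\begin{remark}
Because the estimate holds for every path, the support of a shortest path gives a feasible solution of \eqref{eq:miqo} with value at most $h^*+2\varepsilon$. The proof also sharpens the original bound in three ways. It replaces $n\|\bm d\|_\infty^2$ by $\|\bm d\|_2^2$. For fixed extreme eigenvalues, its constant is linear in $k$, whereas that of \citet{gomez2024} grows like $k^4$. Finally, it gives the relative bound $|F_m-F|\leq20k\kappa\gamma^{\lfloor m/k\rfloor}F$, in which $n$ does not appear. \hfill$\blacksquare$
\end{remark}

\section{Convexification}\label{sec:hull}

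Theorem~2 of \citet{gomez2024} describes, for $Z\subseteq\{0,1\}^n$, the convex hull of
$$X_{Q,Z}\defeq\left\{(\bm x,\bm z,x_0)\in\R^n\times Z\times\R:\;x_0\geq\bm x^\top\bm Q\bm x,\;\;x_i(1-z_i)=0\;\;\forall i\in[n]\right\}.$$
Their proof passes through a semidefinite description of the hull. We note that Lemma~\ref{lem:step} and the standard path decomposition of flows suffice. A more general theorem is due to \citet{choi2026}, and we claim no priority for this section.

Consider a layered diagram with arc set $A$, in which arc $a$ leaves layer $\ell(a)$, assigns the value $\nu_a\in\{0,1\}$ and stores a vector $\bm u_a$. Call it \emph{exact} if its paths from the root to the last layer encode precisely the points of $Z$ and if, on a path with support $S$, the arc leaving layer $\ell$ stores $\bm u(S\cap[1,\ell-1],\ell)$ when $\ell\in S$ and $\bm0$ otherwise.

The compressed diagrams of \citet{gomez2024} are exact. Besides tracking membership in $Z$, they differ from the complete diagram only in erasing column $j$ of the state once $Q_{j\ell}=0$ for all remaining layers $\ell$, and merging equal states. Formula \eqref{eq:u} reads the state only through its product with $\bm Q_\ell$, so by induction on the layer no transition vector changes.

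Below, a \emph{unit flow} is a nonnegative flow of value one from the root to the last layer. We read $0/0$ as $0$, and $t/0$ as $+\infty$ for $t>0$.

\begin{theorem}
For an exact diagram, $(\bm x,\bm z,x_0)\in\conv(X_{Q,Z})$ if and only if some unit flow $\bm r\in\R^A$ and some $\bm w\in\R^A$ satisfy
\begin{equation}\label{eq:hull}
x_0\geq\sum_{a\in A}\frac{w_a^2}{r_a},\qquad\bm x=\sum_{a\in A}w_a\bm u_a,\qquad\bm z=\sum_{a\in A}\nu_ar_a\bm e_{\ell(a)}.
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:step}, the nonzero vectors stored on a path with support $S$ form an orthonormal basis of $\R^S$. Given a point of $X_{Q,Z}$, set $r_a=1$ and $w_a=\ip{\bm x}{\bm u_a}$ along a path encoding $\bm z$, and $r_a=w_a=0$ elsewhere. Then \eqref{eq:hull} holds. The system is convex, so it is solvable at every point of $\conv(X_{Q,Z})$.

Conversely, suppose that \eqref{eq:hull} holds, so that $w_a=0$ whenever $r_a=0$. Decompose $\bm r$ into paths $P$ with weights $\lambda_P>0$, where $\sum_P\lambda_P=1$ and $\sum_{P\ni a}\lambda_P=r_a$. Let $\bm z^P$ be the point encoded by $P$, and set
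$$\bm x^P=\sum_{a\in P}\frac{w_a}{r_a}\bm u_a,\qquad x_0^P=\sum_{a\in P}\frac{w_a^2}{r_a^2}+\Big(x_0-\sum_{a\in A}\frac{w_a^2}{r_a}\Big).$$
By orthonormality, $(\bm x^P,\bm z^P,x_0^P)\in X_{Q,Z}$. The combination of these points with weights $\lambda_P$ is $(\bm x,\bm z,x_0)$.
\end{proof}

\end{document}
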